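# Minimum-Time Trajectories for Escort-Assisted Evasion with Unequal Speeds and Delayed Engagement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader must reach a goal in minimum time while keeping clear of a pursuer that an escort has drawn into straight-line motion. For equal speeds in the plane and immediate engagement, Faysal et al. showed that a non-straight optimal trajectory with finitely many boundary junctions is straight–boundary–straight. We keep their assumption that the safety constraint is inactive at both ends. We prove this structure in every dimension $d\ge2$, for every speed ratio, and with no assumption on the junctions, apart from one exception. The exception requires a faster pursuer, confines the optimal time to two explicit values, and occurs on an open set of data. For delayed engagement the sharp bound is five phases, with a similar exception. We also give converses for regular extremals, valid over time intervals in which the goal stays uncovered. In the plane, such an extremal is the unique fastest trajectory in its winding class if engagement is immediate or the pursuer is no faster than the leader. In higher dimensions, optimality is equivalent to the nonnegativity of a scalar quadratic form.

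## I. Introduction

A vehicle that must pass a threat can be helped by a teammate that draws the threat away. If the threat reacts only to what enters its sensing range, the teammate decides when and in which direction it starts to move. The vehicle then faces a minimum-time problem around a moving safety region.

Such problems lie between pursuit–evasion [2] and motion planning among moving obstacles. Fujimura and Samet [3] described time-minimal motions among translating polygons for a robot faster than every obstacle. Optimal paths among growing discs consist of tangent segments and boundary spirals [4], [5]. Among fixed planar obstacles, each homotopy class has one shortest path [6]. For fixed balls and squared-derivative costs, global optimality has recently been studied through higher-dimensional lifts [7] and multiplier certificates [8].

The closest work is that of Faysal et al. [1] on the leader–escort–pursuer system. Their main theorem states that, when the straight path is unsafe, the optimal trajectory has three phases. It assumes equal speeds, planar motion, immediate engagement, finitely many boundary junctions, and strict clearance at both ends. It is a necessary condition, and unequal speeds are left open.

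This paper retains only the clearance assumption and makes three contributions.

First, Theorem 1 proves the three-phase structure in every dimension whenever the pursuer is no faster than the leader. For a faster pursuer the structure holds unless the optimal time takes one of two explicit values, and this exception cannot be removed.

Second, Theorem 2 decides when a regular extremal is optimal, among arrivals in the same interval during which the goal is uncovered. It gives optimality within a winding class in the plane, for immediate engagement or a pursuer no faster than the leader. It gives optimality among all trajectories under a hyperplane condition, which always holds for a pursuer moving along a line in dimension at least three.

Third, Theorem 3 shows that delayed engagement produces at most five phases, with a similar exception for faster pursuers. A slower pursuer with $m$ constant-velocity legs produces at most $2m+1$ phases. Both bounds are attained.

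Several ingredients are borrowed. Lemma 1 is a form of the state-constrained maximum principle [9], proved here directly. The chord argument in Lemma 5 is from [1, Lemma 3]. Two admissible speeds along one direction are familiar from Zermelo navigation in a strong wind [10]. Theorem 2(b) adapts the lift of [7], the certificate of [8, Theorem 2.5], and the classical Picone identity to a moving ball and free terminal time.

Section II states the problem and Section III derives the trajectory structure. Section IV constructs the trajectories and proves the converses. Section V treats delayed engagement, Section VI gives the sharpness examples, and Section VII concludes.

## II. Problem Formulation

The agents move in $\mathbb R^d$, $d\ge2$. The leader has position $x(t)$, start $x_0$ and goal $g$, and its maximum speed is normalized to $1$. The pursuer has position $x_P(t)$, with $x_P(0)=0$. The safety radius is $R$. We write
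$$z=x-x_P,\qquad n=z/|z|.$$

### A. Escort Engagement and Pursuer Motion

The escort triggers the pursuer at a time $T_E\ge0$ and leads it along a ray. This gives **Model E**:
$$x_P(t)=\max(t-T_E,0)\,w,\qquad \mu=|w|>0. \tag{1}$$
The speed ratio $\mu$ is arbitrary. The theorem of [1] concerns $d=2$, $\mu=1$ and $T_E=0$.

In **Model S**, $x_P$ is continuous and piecewise linear with $m$ pieces, all of speed less than $1$. This includes a slower pursuer that waits, chases the escort, and stops after capturing it.

In both models, a *leg* is a maximal closed time interval of constant pursuer velocity, and consecutive legs meet at a *switch*. The current pursuer velocity is denoted by $w$. Superscripts $\pm$ denote one-sided limits.

### B. Leader Minimum-Time Problem

A Lipschitz trajectory on $[0,T]$ is *admissible* if
$$x(0)=x_0,\quad x(T)=g,\quad |\dot x|\le1\ \text{a.e.},\quad |z|\ge R. \tag{2}$$
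If one exists, the least arrival time is attained, by the Arzelà–Ascoli theorem. As in [1], we study trajectories that satisfy
$$|z(0)|>R,\qquad |z(T)|>R. \tag{3}$$
Competing trajectories need only satisfy (2). The necessary conditions below use minimality only through the absence of arrival times slightly less than $T$.

**Remark 1.** Requiring $|\dot x|=1$, as in [1], gives the same arrival times. Let $t$ be interior to a leg, with $|\dot x(t)|<1$. For small $h$, the mean velocity $v$ on $[t-h,t+h]$ is a convex combination of unit vectors $v+\kappa_1n(t)$ and $v-\kappa_2n(t)$, where the $\kappa_i>0$ are bounded away from zero. Use these two velocities in that order.

The replacement is safe if $|z(t)|>R$. If $|z(t)|=R$, then $n\cdot\dot z=0$ at $t$, so the new distance first increases and then decreases, and the replacement is again safe. Vitali's covering theorem now gives a unit-speed trajectory with the same arrival time. Our necessary conditions therefore apply to the minimizers considered in [1].

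The goal is *covered* at time $t$ if $|g-x_P(t)|<R$. A *window* is a maximal time interval on which it is not covered. A leader that has arrived can wait at the goal until its window ends. Model E has at most two windows.

### C. Straight-Line Feasibility

If the unit-speed segment from $x_0$ to $g$ is safe, it is the unique optimum. Otherwise we say that the straight path is unsafe.

## III. Optimal Trajectory Structure

Let $\mathcal A=\{t:|z(t)|=R\}$ be the set of *contacts*. By (3), it is a compact subset of $(0,T)$. The components of its complement are the *free arcs*. At a contact, safety and the speed bound give
$$n\cdot w^+\le1,\quad n\cdot w^-\ge-1,\quad n\cdot u^+\ge n\cdot w^+,\quad n\cdot u^-\le n\cdot w^-. \tag{4}$$
The last two inequalities apply when the one-sided leader velocities $u^\pm$ exist.

A *costate* on $(t_0,T]$ is a function $p\not\equiv0$ such that
$$p(t)=p_T+\int_{(t,T]}z\,d\nu,\qquad p\cdot\dot x=|p|\ \text{a.e.}, \tag{5}$$
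where $\nu\ge0$ is a locally finite measure on $(t_0,T]$ carried by $\mathcal A$.

We say that $p$ *vanishes* at $t$ if $p^-(t)=0$ or $p^+(t)=0$. These times form a closed set. Elsewhere the leader has unit speed and $u^\pm=p^\pm/|p^\pm|$. An *extremal* is an admissible trajectory satisfying (3) that has a nowhere-vanishing costate on $(0,T]$. It is *regular* if $|n\cdot u^\pm|<1$ at every contact.

**Lemma 1 (Existence of Costates).** *Let $x$ be a minimum-time trajectory and let $t_0\in[0,T)$. If $t_0\notin\mathcal A$, or if $n\cdot w^+<1$ at $t_0$, then $x$ has a costate on $(t_0,T]$.*

The proof is in the Appendix.

### A. Boundary Junctions

**Lemma 2 (Smooth Junctions).** *At a contact where $p$ does not vanish,*
$$n\cdot w^+\le n\cdot u^+\le n\cdot u^-\le n\cdot w^-, \tag{6}$$
*and the middle inequality is strict if $u^+\ne u^-$. On an open interval within one leg on which $p$ does not vanish, $u=\dot x$ is continuous,*
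$$|p|\,du=-\bigl(z-(z\cdot u)u\bigr)\,d\nu, \tag{7}$$
*and $H=|p|(1-w\cdot u)$ and $L=z\wedge p\wedge w$ are constant. If $H=0$ and $L=0$, then $u$ is constant there.*

*Proof.* At a contact, $p^--p^+=\kappa n$ with $\kappa\ge0$. Hence
$$\kappa\,n\cdot(u^--u^+)=(|p^-|+|p^+|)(1-u^-\cdot u^+).$$
With (4), this proves (6) and its strictness. Inside a leg $w^+=w^-$, so $u$ is continuous.

The function $u$ has locally bounded variation, and $u\cdot du=0$. The product rule for $p=|p|u$ gives $d|p|=u\cdot dp$, and then (7). Since $z\cdot\dot z=0$ at contacts,
$$dH=(u-w)\cdot dp=-\dot z\cdot z\,d\nu=0.$$
Also $dL=0$, because $\dot z\in\operatorname{span}(p,w)$ and $dp$ is parallel to $z$.

Suppose $H=0$ and $L=0$, so that $w\cdot u=1$. If $|w|=1$, then $u=w$. Otherwise $w\cdot(u-w)=1-|w|^2\ne0$, whereas at a contact both $z$ and $p$ are orthogonal to $u-w$. The condition $L=0$ then forces $z$ to be parallel to $p$ at every contact, and (7) gives $du=0$. ∎

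**Lemma 3 (Vanishing Costates).** *Suppose that a costate $p$ vanishes at $s$.*

1. *If $p\not\equiv0$ on $(s,T]$, there is a contact $a\ge s$ such that $p$ does not vanish just after $a$, and $u(t)\to-n(a)$ as $t\downarrow a$.*
2. *If $p$ does not vanish just before $s$, then $s$ is a contact, and $u(t)\to n(s)$ as $t\uparrow s$.*

*Proof.* For $t>s$, the vector $-p(t)$ is the integral of $z\,d\nu$ over $[s,t]$ or $(s,t]$, according to which limit vanishes. Let $M(t)$ be the measure of that interval, and let $a=\inf\{t>s:M(t)>0\}$. Then $a\in\mathcal A$, and $p(t)=-M(t)(z(a)+o(1))$ as $t\downarrow a$. This proves the first claim. Integrating to the left of $s$ proves the second. ∎

Under Model E, we say that $x$ *ends with a wake segment* if, from some contact $a\ge T_E$ onward, it has the constant velocity $-n(a)$.

**Lemma 4 (Degenerate Trajectories).** *Let $x$ be a minimum-time trajectory. Under Model S it is an extremal. Under Model E at least one of the following holds.*

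- *(i) $x$ is an extremal.*
- *(ii) $\mu>1$ and $x$ ends with a wake segment.*
- *(iii) $\mu>1$, and there is a contact $b>T_E$ with $n(b)\cdot w=1$ and $u(t)\to n(b)$ as $t\uparrow b$. At every other time in $(0,T)$, some costate is defined and does not vanish.*

*Proof.* Say that a costate *revives* if Lemma 3(1) applies to it. A costate that vanishes without reviving has a first vanishing time, since it is not identically zero. Lemma 3(2) applies at that time. By (4), the two parts of Lemma 3 imply $n\cdot w^+\le-1$ and $n\cdot w^-\ge1$, respectively. Neither is possible under Model S. We now consider Model E.

*Some costate revives.* Take $a$ from Lemma 3(1). Then $a\ge T_E$ and $\mu\ge1$. If $n(a)\cdot w<-1$, the leader leaves the sphere at once, and its velocity on the following free arc is $-n(a)$. If $n(a)\cdot w=-1$, letting $t\downarrow a$ shows that $H=0$ and $L=0$. By Lemma 2, $u=-n(a)$ on the maximal interval $(a,a')$ on which $p$ does not vanish.

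For $\mu>1$, in both cases a free arc with velocity $-n(a)$ follows. The distance $|z|$ increases along it, so it lasts until $T$. This is (ii).

For $\mu=1$ we would have $u=w$. Then $z$ is constant on $[a,a']$, and $a'<T$ by (3). On $(a,a']$, the costate is a negative multiple of $z(a)$ with nondecreasing norm. It therefore does not vanish at $a'$, contradicting maximality.

*No costate revives.* Take a costate on $(0,T]$. If it never vanishes, (i) holds. Otherwise let $b$ be its first vanishing time. Lemma 3(2) and (4) give $b>T_E$ and $n(b)\cdot w=1$, so $H=0$ on $(T_E,b)$.

If $\mu=1$, then $u=w$ on this interval, and $T_E$ is a contact with $n=w$. This contradicts (3) when $T_E=0$, and (6) when $T_E>0$. Hence $\mu>1$.

Now $w\cdot\dot z\le\mu-\mu^2<0$ after $T_E$, so $n\cdot w<1$ at every contact after $b$. Lemma 1 supplies a costate on $(t_0,T]$ for each $t_0\in(b,T)$. It cannot vanish, because it does not revive and Lemma 3(2) would require $n\cdot w\ge1$. This is (iii). ∎

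### B. Boundary Motion

**Lemma 5 (One Boundary Arc per Leg).** *Let $x$ be an extremal, or as in Lemma 4(iii). Then $x$ has unit speed and every free arc is straight. The set $\mathcal A$ meets each leg in an interval, which may be empty or a point. The velocity is continuous, except possibly at switches that are contacts with $n\cdot w^+<n\cdot w^-$.*

*Proof.* Costates are locally constant off $\mathcal A$, so free arcs are straight. A free arc joining two contacts in the same leg would trace a chord of the sphere in relative coordinates. This is impossible, since $|z|\le R$ on a chord.

Lemma 2 gives the remaining claims, except for continuity at the time $b$ of case (iii). If a free arc follows $b$, then (4) gives $n\cdot u^+\ge1$, so $u^+=n(b)$. If an interval of contacts follows, then $n\cdot u=n\cdot w\to1$ as $t\downarrow b$, with the same conclusion. ∎

An intersection of $\mathcal A$ with a leg is a *boundary arc* if it has positive length. The *phases* of $x$ are its free arcs and boundary arcs.

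**Lemma 6 (Boundary-Arc Motion).** *Under the hypotheses of Lemma 5, in the interior of each boundary arc we have $|n\cdot w|<1$ and*
$$\dot u=-\lambda\bigl(n-(n\cdot w)u\bigr),\qquad \lambda=\frac{|u-w|^2}{R\,(1-(n\cdot w)^2)}. \tag{8}$$
*Every extremal is regular under Model S, and under Model E with $\mu\le1$. Every non-straight extremal is regular under Model E with $T_E=0$.*

*Proof.* Consider a contact inside a leg at which a costate does not vanish. There $n\cdot u=n\cdot w$. Suppose this number is $\pm1$, which requires Model E. Then $u=\pm n$, so $H=0$ and $L=0$. Thus $u$ is constant on the surrounding interval of that leg on which the costate does not vanish.

If $\mu=1$, then $x$ is an extremal and $u=w$ until $T$, contrary to (3). If $\mu>1$, then $z$ moves along a tangent line, so the contact is isolated. If in addition $x$ is an extremal and $T_E=0$, all of $x$ is straight.

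At a switch under Model S, (6) gives $|n\cdot u^\pm|<1$. It does so under Model E with $\mu\le1$ as well, unless $\mu=1$ and $u^+=w$. That case again gives $H=0$ and contradicts (3).

Finally, differentiating $z\cdot(u-w)=0$ along a boundary arc and using (7) gives
$$|u-w|^2\,dt=R^2\bigl(1-(n\cdot w)^2\bigr)\,d\nu/|p|.$$
Substitution in (7) yields (8). ∎

Under Model E, let $g_\parallel=g\cdot w/\mu$, and let $g_\perp$ be the part of $g$ orthogonal to $w$. For $\mu>1$ define
$$\beta=\sqrt{1-\mu^{-2}},\qquad T_\pm=R+g_\parallel/\mu\pm\beta|g_\perp|. \tag{9}$$

**Theorem 1 (Three-Phase Trajectory at Any Speed Ratio).** *Consider Model E with $T_E=0$, any $d\ge2$ and any $\mu>0$. Suppose that the straight path is unsafe. Every minimum-time trajectory satisfying (3) has at least one of the following properties.*

- *(a) It is $C^1$, has unit speed, and has exactly three phases: a straight segment, a boundary arc obeying (8), and a straight segment.*
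- *(b) $\mu>1$, it ends with a wake segment, and $T\in\{T_-,T_+\}$.*

*In particular, (a) always holds when $\mu\le1$. For every $\mu>1$ there is a nonempty open set of pairs $(x_0,g)$ for which some minimum-time trajectories satisfy (3) but not (a).*

*Proof.* In cases (i) and (iii) of Lemma 4, Lemma 5 shows that $x$ is $C^1$ with straight free arcs, and that $\mathcal A$ is an interval. If $\mathcal A$ were empty or a point, $x$ would be the straight path. Lemma 6 completes (a).

In case (ii), we have $a>0$, and (4) gives $n(a)\cdot w=-1$. Thus $n(a)\cdot z=R$ along the wake segment, and so $T=R-n(a)\cdot g$. Moreover, $g=aw+(R-T+a)n(a)$. Hence $g_\perp$ is parallel to the part of $n(a)$ orthogonal to $w$, which has length $\beta$. This gives (9).

The last assertion is proved in Example 4. ∎

## IV. Trajectory Construction and Value Function

### A. Boundary Entry, Propagation and Exit

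Let $d=2$ and $T_E=0$. Put $e_\phi=(\cos\phi,\sin\phi)$, $\tau_\phi=e_{\phi+\pi/2}$ and $w=\mu e_\theta$. On the boundary arc $[t_e,t_x]$, write $z=Re_\phi$. Solving $|w+R\dot\phi\,\tau_\phi|=1$ gives
$$R\dot\phi=\omega(\phi):=\mu\sin(\phi-\theta)+\sigma C(\phi),\qquad C(\phi)=\sqrt{1-\mu^2\cos^2(\phi-\theta)}. \tag{10}$$
Here $\sigma C=u\cdot\tau_\phi$, and $\sigma=\pm1$ is constant by Lemma 6.

For $\mu<1$, the direction of travel around the circle determines $\sigma$. For $\mu=1$, the root $\omega=0$ would give $H=0$ and contradict (3), which leaves the law $R\dot\phi=2\sin(\phi-\theta)$ of [1]. For $\mu>1$, both signs give the same direction of travel, and either can be optimal (Example 1).

For $\mu\ne1$, integration yields
$$t(\phi)=t_e+\frac{R}{1-\mu^2}\Bigl[\sigma\int_{\phi_e}^{\phi}C(s)\,ds+\mu\cos(\phi-\theta)-\mu\cos(\phi_e-\theta)\Bigr]. \tag{11}$$
Smooth entry and exit require $0<t_e<t_x<T$ and
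$$x_0\cdot e_{\phi_e}=R,\qquad t_e=-\frac{x_0\cdot\tau_{\phi_e}}{\omega(\phi_e)}, \tag{12}$$
$$g=t_xw+Re_{\phi_x}+(T-t_x)\bigl(w+\omega(\phi_x)\tau_{\phi_x}\bigr). \tag{13}$$

Conversely, a solution with $C>0$ on the closed arc is a regular extremal. Its straight parts are tangent to the circle in relative coordinates, so they are safe. On the arc, the relations $u\cdot\dot u=0$ and $n\cdot\dot u=-|\dot z|^2/R$ imply (8). Set $\lambda=0$ off the arc and solve $\dot\kappa=-\lambda(n\cdot u)\kappa$ with $\kappa(0)=1$. Then $p=\kappa u$ satisfies $\dot p=-\lambda\kappa n$, so it is a nowhere-vanishing costate. The same construction works for a $C^1$ trajectory with several such arcs on different legs.

### B. Global Optimality

In the plane, the *winding* of a trajectory is the net change in the polar angle of $z$. Two trajectories arriving in the same window are in the same *class* if their windings agree once the earlier one has waited at the goal for the later one.

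In any dimension, the *hyperplane condition* means that the pursuer stays in a hyperplane $\Pi$, and that $x_0$ and $g$ lie in one closed half-space bounded by $\Pi$. Under Model E with $d\ge3$ it always holds: take $\Pi$ through the pursuer's line and $x_0$.

For a costate on $(0,T]$ and a scalar Lipschitz function $f$ with $f(0)=f(T)=0$, define
$$Q(f)=\int_0^T|p|\,\dot f^2\,dt-\int f^2\,d\nu. \tag{14}$$

**Lemma 7 (Second-Order Condition).** *Under the hyperplane condition, a trajectory that satisfies (3) and is fastest in its window has a costate with $Q\ge0$.*

The proof is in the Appendix.

**Theorem 2 (Optimality of Extremals).** *Let $x$ be a regular extremal under Model E or Model S.*

- *(a) Let $d=2$. Suppose that the pursuer's speed never exceeds $1$, or that its velocity is constant. Then $x$ is the unique fastest trajectory in its class and window.*
- *(b) Under the hyperplane condition, $x$ is fastest in its window if and only if it has a costate with $Q\ge0$. If $x_0$ and $g$ are not both on $\Pi$, this holds if and only if $x(t)\notin\Pi$ for $0<t<T$, and $x$ is then the unique fastest trajectory in its window.*

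*Proof of (a).* Let $y$ be admissible on $[0,T]$ with the same winding as $x$. It suffices to show that $y=x$, since an earlier arrival can be extended by waiting. This is clear if $\mathcal A$ is empty. Otherwise let $t_e$ and $t_x$ be the first and last contacts.

*Step 1: the extremal turns in one direction.* Write $u=e_\alpha$, $\delta=u\cdot z$ and $\gamma=\tau_\alpha\cdot z$. Regularity gives $|\delta|<R$ at contacts. A free arc between contacts can occur only if there are several legs. On such an arc, $\dot\delta=1-u\cdot w\ge0$. Therefore $|\delta|<R$ and $\gamma\ne0$ throughout $[t_e,t_x]$, one-sided values included.

At a corner, interpolate the heading by moving $p$ linearly from $p^-$ to $p^+$. This preserves $z\wedge p$, and hence the sign of $\gamma$. After a reflection we may assume $\gamma<0$. By (7), $\alpha$ is nondecreasing and increases only on $\mathcal A$. By Lemmas 5 and 6, it is piecewise Lipschitz.

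Let $\phi$ be a continuous polar angle of $z$, with $\phi-\alpha\in(-\pi,0)$ on $[t_e,t_x]$. Write $\zeta=y-x_P=\rho e_\vartheta$. Since the windings agree, we can take $\vartheta=\phi$ at both $0$ and $T$.

*Step 2: a comparison function.* On $[t_e,t_x]$ put
$$F=\vartheta-\alpha+\arccos(\delta/\rho),\qquad s=\sqrt{\rho^2-\delta^2}.$$
The function $s$ is bounded away from zero. Using $d\delta=u\cdot(u-w)\,dt+\gamma\,d\alpha$, we obtain
$$dF=\frac{e_{\alpha+F}\cdot\dot y-1+w\cdot(e_\alpha-e_{\alpha+F})}{s}\,dt-\Bigl(1+\frac\gamma s\Bigr)d\alpha. \tag{15}$$
On $\mathcal A$ we have $\gamma^2=R^2-\delta^2\le s^2$. Turning therefore never increases $F$, including the interpolated turns at corners. Between corners, $\dot F\le K|F|$ for a constant $K$. By Gronwall's inequality, $F$ cannot pass from a negative value to zero, nor from zero to a positive value.

*Step 3: the endpoint signs.* Let $u_e$ and $u_x$ be the initial and final headings of $x$. Since $|\dot y|\le1$,
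$$u_e\cdot(y-x)\le0\ \text{on }[0,t_e],\qquad u_x\cdot(y-x)\ge0\ \text{on }[t_x,T]. \tag{16}$$

We claim that $u_e\cdot z<R$ and $u_e\cdot\zeta<R$ on an interval joining $t_e$ to $0$ or $T$. We also claim that $u_x\cdot z>-R$ and $u_x\cdot\zeta>-R$ on an interval joining $t_x$ to $0$ or $T$.

If $1-u\cdot w\ge0$ throughout, the intervals $[0,t_e]$ and $[t_x,T]$ work, by (16). Otherwise $w$ is constant and $H<0$. Then $u_e\cdot w>1$ and $u_x\cdot w>1$, so all four inner products decrease on $[0,T]$. In this case $[t_e,T]$ and $[0,t_x]$ work.

On the first interval, neither $z$ nor $\zeta$ points in the direction $u_e$. Their angles agree at one end, so $\vartheta-\alpha\in(-2\pi,0)$ at $t_e^-$. By (16), $\cos(\vartheta-\alpha)\le\delta/\rho$ there. Hence $F(t_e^-)\le0$.

On the second interval, neither points in the direction $-u_x$. Thus $\vartheta-\alpha\in(-\pi,\pi)$ at $t_x^+$, and (16) gives $F(t_x^+)\ge0$.

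*Step 4: equality.* Steps 2 and 3 force $F\equiv0$. Equation (15) then gives $u\cdot\dot y=1$ a.e. on $[t_e,t_x]$. Equality holds in (16) at $t_e$ and $t_x$, which gives the same identity on the two outer arcs. Thus $\dot y=u$ a.e., and $y=x$.

*Proof of (b).* Necessity of $Q\ge0$ is Lemma 7. Since $x$ is regular, Lemma 3 shows that none of its costates vanishes. So $|p|$ is bounded away from zero. For Lipschitz $h$ vanishing at both ends, (5) gives
$$\int_0^T|p|\,\dot x\cdot\dot h\,dt=\int z\cdot h\,d\nu. \tag{17}$$
If $y=x+h$ is admissible on $[0,T]$, expanding the squares gives
$$\sum_{i=1}^dQ(h_i)=\int_0^T|p|\,(|\dot y|^2-1)\,dt-\int\bigl(|y-x_P|^2-R^2\bigr)\,d\nu\le0. \tag{18}$$
When $Q\ge0$, it follows that $y$ has unit speed. So $y$ cannot arrive early and wait. This proves the first equivalence.

Now let $\psi$ be the signed distance from $x$ to $\Pi$, with $\psi(0)$ and $\psi(T)$ nonnegative and not both zero. Since $x_P\in\Pi$, equation (17) gives
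$$d(|p|\dot\psi)=-\psi\,d\nu. \tag{19}$$

Suppose $\psi>0$ on $(0,T)$. Since $\psi$ is affine near both ends, $f^2/\psi$ is Lipschitz and vanishes there. Testing (19) with it gives
$$Q(f)=\int_0^T|p|\,\bigl(\dot f-f\dot\psi/\psi\bigr)^2dt\ge0.$$
Equality requires $f$ to be a multiple of $\psi$, and then $f=0$. By (18), $x$ is the only admissible trajectory on $[0,T]$.

Conversely, suppose that $Q\ge0$ and that $\psi$ has an interior zero. By Gronwall's inequality, a nonzero solution of (19) has only simple zeros. So $\psi<0$ between two consecutive zeros. Let $f=\psi$ on that interval and $f=0$ elsewhere. Testing (19) with $f$ gives $Q(f)=0$, so $f$ minimizes $Q$ and itself solves (19). But $f$ is nonzero and vanishes on a neighborhood of an endpoint at which $\psi>0$. This is impossible. ∎

### C. Value Function

Let $d=2$ and $T_E=0$, and suppose that the problem is feasible, $|x_0|>R$, and the straight path is unsafe. By Theorem 1, the optimal time is the least $T$ obtained from (10), (12) and (13), unless it is one of at most four explicit numbers. These are the roots of $|g-Tw|=R$, for which (3) fails, and, when $\mu>1$, the times $T_\pm$.

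By Theorem 2(a), each class and window contains at most one regular solution. By Theorem 2(b), a regular solution is the unique global optimum if it stays strictly on one side of the pursuer's line and the goal is not covered before it arrives.

## V. Delayed Escort Engagement

In [1], delayed engagement is reduced to a minimization over the leader's reachable set at time $T_E$. The lemmas above describe the whole trajectory.

**Theorem 3 (Sharp Number of Phases).** *Let $d\ge2$, and let $x$ be a minimum-time trajectory satisfying (3).*

- *(a) Consider Model E with $T_E>0$. If $\mu>1$, assume that $T-T_E\notin\{T_-,\,T_+,\,R-|g|,\,R+|g|\}$. Then $x$ has unit speed and at most five phases. In order, these are a segment, a great-circle arc on the resting sphere, a segment, an arc on the moving sphere obeying (8), and a segment. The velocity can jump only at $T_E$, and only at a contact with $n\cdot w^+<0$.*
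- *(b) Under Model S with $m$ legs, $x$ is a regular extremal with at most $m+1$ segments and $m$ boundary arcs.*

*For every $\mu>0$ there are instances of (a) whose unique optimum has five phases, and instances whose unique optimum has a corner. For every $m$ there is an instance of (b) whose unique optimum has $2m+1$ phases.*

*Proof.* Suppose that case (ii) of Lemma 4 holds. If $a>T_E$, the computation in Theorem 1 gives $T-T_E\in\{T_-,T_+\}$. If $a=T_E$, then $g=(R-T+T_E)n(a)$, so $T-T_E=R\pm|g|$. Both possibilities are excluded.

Lemmas 5 and 6 therefore apply. The set $\mathcal A$ has at most one component per leg, which gives the counts. On a resting leg, (8) reads $\dot u=-n/R$ and describes a great circle. Sharpness is shown in Examples 2 and 3. ∎

## VI. Examples

Examples 1–3 lie in the plane of the first two coordinates, with the pursuer moving along the positive first axis. Each trajectory is a regular extremal with positive second coordinate. By Theorem 2(b), it is the unique fastest trajectory in its window.

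In Examples 1 and 2, the first coordinate of $z(T)$ is positive. Hence $|g-x_P(t)|\ge|z(T)|>R$ for $t\le T$, and the trajectory is the unique global optimum.

**Example 1 (Both branches).** Let $\mu>1$ and $T_E=0$. For either value of $\sigma$, take a short arc of (10) at angles slightly below $\pi/2$, and attach short tangent segments. The construction of Section IV-A gives a regular extremal.

**Example 2 (The maximal number of phases).** Fix leg speeds $0=\mu_1<\dots<\mu_m$. Start with a short tangent segment and a short counterclockwise arc at angles in $(0,\pi/2)$.

Suppose that the arc on leg $j$ ends at $\phi\in(0,\pi/2)$ with $\dot z=\omega\tau_\phi$ and $\omega>0$. Hold the heading fixed. After the next switch, the relative velocity is
$$\omega\tau_\phi-(\mu_{j+1}-\mu_j)e_0=\omega'\tau_{\phi'},\qquad \omega'>0,\quad \phi<\phi'<\pi/2.$$
Place the switch at the moment when $z$ reaches the intersection of the tangent lines at $\phi$ and $\phi'$. The leader then returns to the circle tangentially at $\phi'$.

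The heading starts in the second quadrant, turns counterclockwise, and keeps a positive second component. It thus stays in that quadrant, and $u\cdot\dot z=1-u\cdot w>0$. This gives $\sigma=1$ and $C>0$ at $\phi'$, so another short arc can follow.

Repeating the step and ending with a short segment produces $2m+1$ phases. Taking $m=2$ and $\mu_2=\mu$ covers Model E, and taking $\mu_m<1$ covers Model S.

**Example 3 (A corner).** Let $n=e_\phi$ with $\pi/2<\phi<\pi$, and let $w=\mu e_0$. Choose unit vectors $u^\pm$ with
$$n\cdot w<n\cdot u^+<n\cdot u^-<0,\qquad \tau_\phi\cdot u^\pm>0.$$
Join two short segments with these velocities at the point $Rn$, at time $T_E$. Both are safe. The vectors $p^\pm=u^\pm/(\tau_\phi\cdot u^\pm)$ define a costate, since $p^--p^+$ is a positive multiple of $n$. The goal lies inside the resting ball, so there is only one window. The trajectory is the unique global optimum.

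**Example 4 (The wake of a faster pursuer).** Let $\mu>1$, $T_E=0$ and $e=w/\mu$. Choose a unit vector $e'\perp e$ and set
$$g=De+\ell e',\qquad x_0=(D-D/\mu)e+2Re',\qquad D>0,\quad 0<\ell<\beta R.$$

We first show that every arrival has $T\ge T_-$. Safety at arrival requires $|z_\parallel(T)|>R/\mu$. A positive value would give $T<D/\mu\le|g-x_0|$, which is impossible. So $z_\parallel$ passes through $-R/\mu$, and at that moment $|z_\perp|\ge\beta R$. Consider
$$M(z)=\max\{k\cdot z:\ |k|=1,\ k\cdot w=-1\}=-z_\parallel/\mu+\beta|z_\perp|.$$
It is at least $R$ at that moment. It is nondecreasing in time, since $k\cdot\dot z=k\cdot\dot x+1\ge0$. Hence $M(z(T))\ge R$, which is the inequality $T\ge T_-$.

To attain this bound, let $n_*=-e/\mu+\beta e'$ and $a=D/\mu+\ell/(\beta\mu^2)$. The wake segment that leaves $aw+Rn_*$ at time $a$ reaches $g$ at time $T_-$, with strict clearance. Precede it by the arc (10), with $\sigma=1$, from $n=e'$ to $n=n_*$. The duration $\Delta>0$ of this arc is finite and depends only on $\mu$ and $R$.

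It remains to reach $P=(a-\Delta)w+Re'$ at time $a-\Delta$. As $D\to\infty$,
$$(a-\Delta)-|P-x_0|\longrightarrow(\mu-1)\Bigl(\Delta-\frac{\ell}{\beta\mu^2}\Bigr).$$
For small $\ell$ and large $D$, the leader therefore has time to spare. Every path of speed at most $1$ that stays in $\{e'\cdot x>R\}$ until it reaches $P$ on time extends to an optimal trajectory. These include unit-speed paths with arbitrarily many corners. The inequalities used have room to spare, so the conclusion persists for nearby $(x_0,g)$, with $e'=g_\perp/|g_\perp|$.

## VII. Conclusion

Under strict endpoint clearance, the three-phase structure of [1] needs neither equal speeds, nor planar motion, nor an assumption on the junctions. It can fail only in the wake of a faster pursuer, where the optimal time is one of two explicit numbers. Outside a similar exception, delay raises the sharp bound to five phases and can create a corner.

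Three questions are not settled here. We give no general test for when an exceptional arrival time is attained. In the plane, Theorem 2 covers a delayed faster pursuer only under the hyperplane condition. The best engagement direction must still be found by an outer optimization.

## Appendix: Existence of the Costates

We prove Lemmas 1 and 7 together.

**The case $t_0\notin\mathcal A$.** Consider pairs $(y,\eta)$ of Lipschitz functions on $[t_0,T]$ with $y(t_0)=x(t_0)$ and $|\dot y|^2+|\dot\eta|^2\le1$. For Lemma 1, take $\eta=0$. For Lemma 7, take $t_0=0$, and let $\eta$ have values in any $\mathbb R^k$ and vanish at both ends. Put
$$\begin{aligned}G(y,\eta)&=|z|^2-R^2+2z\cdot(y-x)+|\eta|^2\\&=|y-x_P|^2+|\eta|^2-R^2-|y-x|^2,\end{aligned}$$
and define
$$\mathcal K=\{(f,\ y(T)-g):\ f\in C[t_0,T],\ f\le G(y,\eta)\}.$$
This set has nonempty interior. It is convex, because a convex combination with weight $\kappa$ is realized by
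$$y=\kappa y_1+(1-\kappa)y_2,\qquad \eta=\bigl(\sqrt\kappa\,\eta_1,\ \sqrt{1-\kappa}\,\eta_2\bigr).$$

We claim that the origin is not interior to $\mathcal K$. Otherwise there is $c>0$ such that, for every small $\varepsilon>0$, some pair has $G\ge c$ and
$$y(T)-g=\frac{\varepsilon}{1-\varepsilon}\bigl(g-x(t_0)\bigr).$$
Contract the graph of $(y,\eta)$, in time and space, by the factor $1-\varepsilon$ about its initial point. The speed bound is preserved, and the new path ends at $(g,0)$ at time $T-\varepsilon(T-t_0)$. Its squared distance from $(x_P,0)$ changes by $O(\varepsilon(t-t_0))$, uniformly over all pairs. It is therefore safe for small $\varepsilon$.

For Lemma 7, return to $\mathbb R^d$ by replacing the signed distance $\psi$ from $\Pi$ with $\sqrt{\psi^2+|\eta|^2}$. This map is $1$-Lipschitz, preserves distances to points of $\Pi$, and fixes $x_0$ and $g$. In both cases we obtain arrival times slightly less than $T$, a contradiction.

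The Hahn–Banach theorem now gives a nonzero pair $(\Lambda,p_T)$ such that
$$\tfrac12\Lambda\bigl(G(y,\eta)\bigr)+p_T\cdot(y(T)-g)\le0 \tag{20}$$
for all pairs. The functional $\Lambda$ is positive, since $f$ may be decreased freely, so it is a measure $\nu\ge0$. Taking $(y,\eta)=(x,0)$ shows that $\nu$ is carried by $\mathcal A$. Define $p$ by the first formula in (5). Then $p\not\equiv0$, and (20) becomes
$$\int_{t_0}^Tp\cdot(\dot y-\dot x)\,dt+\tfrac12\int|\eta|^2\,d\nu\le0.$$
With $\eta=0$, this gives $p\cdot\dot x=|p|$ a.e. With $\eta=\varepsilon f$ and $\dot y=\dot x\,(1-\varepsilon^2\dot f^2)^{1/2}$, dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ gives $Q(f)\ge0$.

**The case $t_0\in\mathcal A$ with $n\cdot w^+<1$.** Take $\eta=0$, replace $G$ by $G/(t-t_0)$, and work with bounded continuous functions on $(t_0,T]$. The contraction argument still applies, because its error is $O(\varepsilon(t-t_0))$. We again obtain (20), with $\Lambda$ positive and with equality at $y=x$.

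On functions that vanish near $t_0$, the functional $\Lambda$ is a finite measure $\tilde\nu$ carried by $\mathcal A$. Put $d\nu=d\tilde\nu/(t-t_0)$. Testing with paths that agree with $x$ near $t_0$ gives (5).

It remains to show that $p\not\equiv0$. Otherwise $p_T=0$ and $\tilde\nu=0$. Then $\Lambda$ is a nonzero positive functional that depends only on values near $t_0$. For $y(t)=x(t_0)+(t-t_0)n(t_0)$, however,
$$\frac{G(y,0)}{t-t_0}\longrightarrow2R\,(1-n\cdot w^+)>0\qquad(t\downarrow t_0).$$
This contradicts (20). ∎
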